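\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,total={5.8in,8.6in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{On the fastest boundary stabilization of the 1D wave equation with a step potential and a fixed or vibrating end}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We study how fast a time-dependent feedback $y_t=f(t)y_x$ at one end can stabilize the equation $y_{tt}=y_{xx}-V(x)y$ when the other end is clamped. For $V=0$ it is known that there is no limit. On a fixed interval, for every bounded $V\geq0$, we construct a smooth positive $f$ giving the decay $e^{-ct\log t}$. For a step potential whose jump is at a Diophantine point, we prove that no nonnegative feedback does better, apart from the value of $c$. For a step potential and a small resonant sinusoidal vibration of the clamped end, the best rate becomes $e^{-ct^2}$, again with a lower bound of the same form. In these last two situations no feedback of the above type, of any sign, brings all solutions to rest in finite time.
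\end{abstract}

\section{Introduction and preliminaries}

This work concerns the best decay rate that a time-dependent boundary damper can impose on a string. Let $\beta$ be a positive $\mathcal C^1$ function with $\beta(0)=1$ and $\sup|\beta'|<1$, and let
\[
Q=\{(t,x):\ t>0,\ 0<x<\beta(t)\}.
\]
Given a bounded potential $V\geq0$, we consider the system
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
y_{tt}=y_{xx}-V(x)y, & \text{in } Q,\\
y_t(t,0)=f(t)y_x(t,0),\quad y(t,\beta(t))=0, & \text{in } (0,\infty),\\
y(0,x)=y_0(x),\quad y_t(0,x)=y_1(x), & \text{in } (0,1).
\end{array}
\right.
\end{equation}
By a \emph{feedback} we mean a continuous real function $f$ on $[0,\infty)$ such that $1+f$ does not vanish. It is \emph{dissipative} if $f\geq0$.

Much is known when $V=0$. The transparent feedback $f\equiv1$ gives extinction in finite time, also with a moving end \cite{Gugat}. Exponential stability for a periodically moving end is studied in \cite{Ammari}, and nonlinear and set-valued dampers on a fixed interval in \cite{Chitour}. Mokhtari \cite{Mokhtari} treats general time-dependent feedbacks and two moving ends. He expresses the solution through products of reflection coefficients along the characteristics, and obtains a formula for a feedback that produces a prescribed decay rate. One of his examples is $f(t)=t/(2+t)$ on the unit interval, for which these products have size $\exp(-(\frac12+o(1))t\log t)$.

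We ask how much of this survives when $V\neq0$. A constant feedback on a fixed interval then leaves exponential modes (see Section \ref{further}, and \cite{Cox} for strings of variable density). Arbitrary exponential rates and finite-time stability have been obtained for equations with internal coupling by backstepping \cite{Smyshlyaev,Coron}, but these feedbacks use the state on the whole interval. The closest result we know for a scalar time-dependent coefficient is due to Ghisi, Gobbino and Haraux \cite{Ghisi}. For $u''+2\delta(t)u'+Au=0$, where the damping acts on the whole domain, they construct an unbounded $\delta$ giving decay faster than every exponential. They ask whether the attainable rate is limited in infinite dimension.

Here we answer the corresponding question for the boundary damper in (\ref{system}) when $V$ is a step. Under the assumptions stated below there is a limit, we determine it up to the constant in the exponent, and it depends on the motion of the boundary. To our knowledge, neither superexponential decay nor a lower bound uniform over the feedbacks was known for (\ref{system}) with a bounded $V\neq0$.

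Several ingredients come from elsewhere. Alternating a constant damping with a phase in which finitely many solutions are damped one at a time is the scheme of \cite{Ghisi}. Rapid switching is the classical device of relaxed controls \cite{Warga}. The concentration of characteristics under a resonant motion is studied in \cite{Cooper}. For equations with periodic delay, M\"uller, Otto and Radons \cite{Muller} found that such a concentration turns a logarithmic Lyapunov spectrum into a linear one, and this suggested Proposition \ref{singular}. Its proof uses spaces of analytic functions and their duals, as is done for transfer operators \cite{Ruelle,Rugh}.

As in \cite{Mokhtari}, we introduce
\[
p=y_t-y_x,\qquad q=y_t+y_x,\qquad F=\frac{1-f}{1+f}.
\]
System (\ref{system}) becomes $p_t+p_x=q_t-q_x=-Vy$, with
\begin{equation}\label{bc}
(p+Fq)(t,0)=0,\qquad \big((1-\beta')p+(1+\beta')q\big)(t,\beta(t))=0.
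\end{equation}
The second condition is the derivative of $y(t,\beta(t))=0$. It differs from the condition $p+q=0$ used in \cite{Mokhtari} when $\beta'\neq0$, and no result of that paper enters our proofs. Note that $f>0$ is equivalent to $|F|<1$. In the proofs we also allow bounded measurable $F$ in (\ref{bc}).

Our notation is as follows.
\begin{itemize}
\item The state at time $t$ is $(y,y_t)\in H^1(0,\beta(t))\times L^2(0,\beta(t))$ with $y(\beta(t))=0$, and its norm is $(\|y_x\|_{L^2}^2+\|y_t\|_{L^2}^2)^{1/2}$. The operator $U(t,s)$ maps the state at time $s$ to the state at time $t$.
\item $\beta^\pm(t)=t\pm\beta(t)$, and $g^{[n]}$ is the $n$-th iterate of a map $g$.
\item $\sv_1\geq\sv_2\geq\cdots$ are the singular values of a compact operator.
\item The positive constants $c$ and $C$ may change at each occurrence. They may depend on $V$ and $\beta$, but never on the feedback.
\end{itemize}

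Throughout, $x_0\in[0,1)$ is fixed, and
\[
\ell=2(1-x_0),\qquad D=2x_0,\qquad \beta(t)=1+\varepsilon\sin(2\pi t/\ell).
\]
We work in two settings, which overlap.
\begin{itemize}
\item[(C)] \emph{Cylindrical domain:} $\varepsilon=0$, $V\in L^\infty(0,1)$, $V\geq0$, and $V=0$ on $(0,x_0)$.
\item[(S)] \emph{Step potential:} $x_0>0$, $V=m^2\mathbf 1_{\{x>x_0\}}$ with $m>0$, and $0\leq\varepsilon<\ell/(2\pi)$.
\end{itemize}
The vibration is resonant: its period $\ell$ is the round-trip time of a wave in $(x_0,1)$.

\section{Main results}

The size of a feedback enters the lower bounds only through
\[
L_f(t)=\log\log\Big(3+\max_{[0,t]}|F|\Big),
\]
which is less than $1$ for every dissipative feedback.

\subsection{Cylindrical domain}

We call $x_0$ \emph{Diophantine} if there are $c,\kappa>0$ such that $|ix_0-j|\geq c\,i^{-\kappa}$ for all integers $i\geq1$ and $j$. Almost every number is Diophantine, and so is every algebraic irrational.

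\begin{theorem}\label{thm1}
Let $\beta\equiv1$.
\begin{itemize}
\item[(i)] In setting (C), there is a feedback $f>0$ of class $\mathcal C^\infty$ such that
\[
\|U(t,0)\|\leq\exp\Big(-\Big(\frac1\ell-o(1)\Big)\,t\log t\Big),\qquad t\to\infty .
\]
\item[(ii)] In setting (S) with $x_0$ Diophantine, there is $C=C(m,x_0)$ such that every feedback satisfies
\[
\|U(t,0)\|\geq\exp\big(-Ct\,(\log t+L_f(t))\big),\qquad t\geq2 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
One may always take $x_0=0$ in (i). Thus the rate $\exp(-(\frac12-o(1))t\log t)$ of the example $f(t)=t/(2+t)$ in \cite{Mokhtari} can be reached for every bounded $V\geq0$, in particular for the Klein--Gordon equation with any mass. By (ii), no function of larger order can replace $t\log t$ in this statement, even for arbitrarily small potentials.
\end{remark}

\subsection{Non-cylindrical domain}

An arbitrarily small vibration of the clamped end removes the preceding limit and replaces it by another one.

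\begin{theorem}\label{thm2}
Consider setting (S) with any $x_0\in(0,1)$ and with $\varepsilon>0$.
\begin{itemize}
\item[(i)] There is $\varepsilon_0=\varepsilon_0(m,x_0)>0$ such that, if $\varepsilon\leq\varepsilon_0$, some feedback $f>0$ of class $\mathcal C^\infty$ satisfies
\[
\|U(t,0)\|\leq Ce^{-ct^2},\qquad t\geq0 .
\]
\item[(ii)] There is $C=C(m,x_0,\varepsilon)$ such that every feedback satisfies
\[
\|U(t,0)\|\geq\exp\big(-Ct\,(t+L_f(t))\big),\qquad t\geq2 .
\]
\end{itemize}
\end{theorem}

\begin{example}
Take $V=m^2\mathbf 1_{\{x>1/\sqrt2\}}$ with $m>0$. As $t\to\infty$,
\[
-\log\inf_{f\geq0}\|U(t,0)\|\asymp
\begin{cases}
t\log t, & \text{if }\varepsilon=0,\\
t^2, & \text{if }0<\varepsilon\leq\varepsilon_0 .
\end{cases}
\]
In each case one smooth feedback attains this order for all large times, while no feedback gives $U(t,0)=0$. In particular, a growth bound equal to $-\infty$ does not imply stability in finite time.
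\end{example}

\section{Construction of the exact solution}

We reduce (\ref{system}) to a scalar equation. Regard $\beta$ as defined on $\mathbb R$, and put
\[
\theta(s)=\beta^+\circ(\beta^-)^{-1}(s-x_0)-x_0,\qquad \sigma=\theta^{-1},\qquad \gamma(t)=\sigma(t-D).
\]
A characteristic leaving $x_0$ to the right at time $s$ returns at time $\theta(s)$. One leaving to the left returns at time $s+D$. Since $|\theta(s)-s-\ell|\leq2\varepsilon<\ell/\pi$, we have
\[
c<t-\sigma(t)\leq t-\gamma(t),\qquad 1<t-\gamma(t)<3 .
\]

In the coordinates $\xi=t-x+x_0$ and $\eta=t+x-x_0$, the region $x_0\leq x\leq\beta(t)$ is $\sigma(\eta)\leq\xi\leq\eta$, and the equation is $4y_{\xi\eta}+Vy=0$. Define the Riemann function $\Gamma$, for $s\leq\xi\leq\eta\leq\theta(s)$, by the Volterra equation
\[
\Gamma(\xi,\eta,s)=1+\frac14\int_s^\xi\!\int_\eta^{\theta(s)}V\Big(x_0+\frac{\eta'-\xi'}2\Big)\Gamma(\xi',\eta',s)\,d\eta'd\xi' .
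\]
For $\sigma(t)\leq s\leq t$, set $k(t,s)=\Gamma_\xi(t,t,s)$ and $\tilde k(t,s)=-\Gamma_\eta(t,t,s)$.

In setting (C) these kernels depend only on $r=t-s\in[0,\ell]$, and
\[
k(r)=\frac12\int_0^{(\ell-r)/2}V(x_0+x)\Gamma(r,r+2x,0)\,dx,\qquad \tilde k(r)=k(\ell-r),
\]
the second identity coming from time reversal. Thus $k$ is Lipschitz on $[0,\ell]$, $k(\ell)=0$ and $k(0)=\frac12\int V$.

In setting (S) we have $\Gamma=\mathcal J((\xi-s)(\theta(s)-\eta))$ with $\mathcal J(z)=\sum_{j\geq0}(m^2z/4)^j/(j!)^2$. Hence
\begin{equation}\label{kernels}
k(t,s)=(\theta(s)-t)\mathcal J'(z),\qquad \tilde k(t,s)=(t-s)\mathcal J'(z),\qquad z=(t-s)(\theta(s)-t).
\end{equation}

\begin{lemma}\label{repr}
For $u\in L^2_{\rm loc}$, the function
\[
y=\frac12\int_{\sigma(\eta)}^{\xi}\Gamma(\xi,\eta,s)u(s)\,ds
\]
solves the equation for $x_0<x<\beta(t)$ and vanishes at $x=\beta(t)$. The map from $u|_{(\sigma(t),t)}$ to $(p,q)(t,\cdot)|_{(x_0,\beta(t))}$ is an isomorphism of $L^2$ spaces, uniformly in $t$. The traces $a=p(\cdot,x_0)$ and $b=q(\cdot,x_0)$ are
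\begin{align*}
a(t)&=Au(t):=u(t)+\int_{\sigma(t)}^tk(t,s)u(s)\,ds,\\
b(t)&=Bu(t):=-\sigma'(t)u(\sigma(t))-\int_{\sigma(t)}^t\tilde k(t,s)u(s)\,ds .
\end{align*}
\end{lemma}

\begin{proof}
Since $\Gamma=1$ for $s=\xi$ and for $s=\sigma(\eta)$,
\[
p=2y_\xi=u(\xi)+\int_{\sigma(\eta)}^\xi\Gamma_\xi u\,ds,\qquad
q=2y_\eta=-\sigma'(\eta)u(\sigma(\eta))+\int_{\sigma(\eta)}^\xi\Gamma_\eta u\,ds .
\]
The equation follows because $\Gamma_\xi=0$ for $s=\sigma(\eta)$ and $4\Gamma_{\xi\eta}=-V\Gamma$. Fix $t$. As $x$ decreases from $\beta(t)$ to $x_0$, the interval $(\sigma(\eta),\xi)$ grows from a point to $(\sigma(t),t)$. The two formulas are therefore a Volterra system of the second kind, in the variable $x$, for the pair $u(\xi),u(\sigma(\eta))$. Its kernels are uniformly bounded, which gives the isomorphism.
\end{proof}

For $x<x_0$ we have $p(t,x)=a(t+x_0-x)$ and $q(t,x)=b(t-x_0+x)$. Consequently
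\begin{equation}\label{norm}
\|(y,y_t)(t)\|\asymp\|u\|_{L^2(\sigma(t),t)}+\|a\|_{L^2(t,t+x_0)}+\|b\|_{L^2(t-x_0,t)} .
\end{equation}
Prescribing the state at a time $t_0$ means prescribing the three functions on the right for $t=t_0$. After that time $a=Au$ and $b=Bu$, and the condition at $x=0$ reads
\begin{equation}\label{loop}
a(t)=G(t)\,b(t-D)\quad(t>t_0+x_0),\qquad G(t):=-F(t-x_0).
\end{equation}
Moving the known terms to the right, we obtain for the part of $u$ after $t_0$ an equation
\begin{equation}\label{scalar}
Au-G\,(Bu)(\cdot-D)=g\quad(t>t_0),\qquad u=0\quad(t<t_0),
\end{equation}
where $g$ is supported in $[t_0,t_0+3]$ and depends boundedly on the state.

\begin{lemma}\label{wp}
Let $|G|\leq M$ with $M\geq1$. For every $g\in L^2_{\rm loc}$, equation (\ref{scalar}) has a unique solution. If $M=1$ or $D>0$, then
\[
\|u\|_{L^2(t_0,t_0+T)}\leq2(2M)^{CT}\|g\|_{L^2(t_0,t_0+T)} .
\]
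\end{lemma}

\begin{proof}
For the norm $\|e^{-\Lambda t}u\|_{L^2(t_0,t_0+T)}$, the operators $A-\Id$ and $B$ have norm at most $C/\Lambda$. Hence (\ref{scalar}) has the form $u=g+\mathcal Ku$ with $\|\mathcal K\|\leq C(1+Me^{-\Lambda D})/\Lambda$. This is at most $1/2$ for large $\Lambda$. In the two stated cases $\Lambda=C\log(2M)$ suffices.
\end{proof}

This constructs the finite-energy solution of (\ref{system}), which is unique by integration along characteristics and Gronwall's lemma. It also gives
\begin{equation}\label{growth}
\|U(t,s)\|\leq Ce^{C(t-s)}\qquad\text{if }|F|\leq1\text{ on }(s,t).
\end{equation}

\section{Proof of main results}

\subsection{Proof of the lower bounds}

We are in setting (S). A short pulse is partially reflected each time it meets the jump at $x_0$. We follow the part that bounces $n$ times between $x_0$ and the clamped end. We choose the pulse so that nothing returned by the damper interferes with this part.

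Let $\tau(t)=t+D$. A \emph{word} is a finite, possibly empty, composition of the letters $\theta$ and $\tau$. Let $\lambda=\min\theta'$. Put $Z_n=n$ under the assumptions of Theorem \ref{thm1}(ii), and $Z_n=e^n$ under those of Theorem \ref{thm2}(ii).

\begin{lemma}\label{tubes}
For all large $n$ there is a compact interval $I\subset[0,n^{-2}]$, with $|I|\geq Z_n^{-C}$, such that:
\begin{itemize}
\item[(a)] $I_j:=\theta^{[j]}(I)\subset[j\ell,j\ell+n^{-2}]$ for all $j\geq0$;
\item[(b)] at most $Z_n^C$ distinct intervals $w(I)$, with $w$ a word, meet $[0,n\ell+1]$;
\item[(c)] $I_j\cap w(I)=\varnothing$ whenever $j\leq n$ and $w$ contains the letter $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Each letter increases its argument by at least $c$, so only words of length at most $Cn$ matter. It suffices to prove (c) for $j=n$, as one sees by applying $\theta^{[n-j]}$.

Let $\varepsilon=0$. A word is a translation by $j\ell+iD$, which gives (a) and (b). For $1\leq i\leq Cn$ and $0\leq j\leq Cn$,
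\[
|j\ell+iD-n\ell|=2\,|(i-j+n)x_0+j-n|\geq cn^{-\kappa}.
\]
Indeed, this quantity equals $2i$ if $i-j+n=0$, and otherwise the Diophantine condition applies. Take $I=[0,n^{-\kappa-2}]$.

Let $\varepsilon>0$. There are at most $e^{Cn}$ relevant words, which gives (b). We have $\theta'=(1+\beta')/(1-\beta')$, with $\beta'$ evaluated at the time of reflection. The characteristic leaving $x_0$ at time $0$ is reflected at time $\ell/2$, where $\beta'$ is minimal. Thus $\theta(0)=\ell$ and $\theta'(0)=\lambda<1$. This gives (a), and also, for large $n$,
\[
(\theta^{[n]})'\leq(\lambda+Cn^{-2})^n\leq\lambda^{n-1/2}\qquad\text{on }[0,n^{-2}].
\]
Let $w$ be a relevant word containing $\tau$. If it has at least $n$ letters $\theta$, then $w\geq\theta^{[n]}+D\lambda^{Cn}$. Otherwise $w'\geq\lambda^{n-1}$, so $(w-\theta^{[n]})'\geq c\lambda^n$ on $[0,n^{-2}]$. In both cases, for a large constant $C_1$, the set of $s\in[0,n^{-2}]$ where $|w(s)-\theta^{[n]}(s)|\leq e^{-C_1n}$ has measure at most $C\lambda^{-n}e^{-C_1n}$. If $C_1$ is large enough, some $s\in[0,n^{-2}/2]$ avoids all these sets. The relevant words have Lipschitz constants at most $e^{Cn}$, so $I=[s,s+e^{-C_2n}]$ satisfies (c) for large $C_2$.
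\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1}(ii) and \ref{thm2}(ii)]
Fix a feedback and a time $\bar t\geq2$. Replace $F$ by $0$ after $\bar t$, which does not change $U(\bar t,0)$. Put
\[
M=3+\max_{[0,\bar t]}|F|,\qquad n=\max(n_0,\lceil\bar t/\ell\rceil),\qquad r=\lceil n+\log M\rceil^3,
\]
where $n_0$ is large and independent of $f$. Take $I$ from Lemma \ref{tubes}, and let $T=\max I_n$. Since $0\leq T-\bar t\leq C$, estimate (\ref{growth}) gives $\|U(T,0)\|\leq C\|U(\bar t,0)\|$.

For $g\in L^2(I)$, extended by zero, take the initial state $p(0,x)=g(x_0-x)$, $q(0,x)=0$. Its norm is $\|g\|/\sqrt2$, and the corresponding function $u_g$ solves (\ref{scalar}) with $t_0=0$ and this $g$. We have $I_n\subset(\sigma(T),T]$ and $\log r\leq C(\log\bar t+L_f(\bar t))$. By (\ref{norm}), it therefore suffices to find $g\neq0$ with
\begin{equation}\label{goal}
\|u_g\|_{L^2(I_n)}\geq(rZ_n)^{-Cn}\|g\| .
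\end{equation}

\textbf{Step 1: confinement.} Let $A_r,B_r$ and $k_r,\tilde k_r$ be obtained by replacing $\mathcal J'$ in (\ref{kernels}) by its Taylor polynomial of degree $r-1$. This changes the kernels by at most $Ce^{-r}$. Let $\Omega$ be the union of all the intervals $w(I)$. Let $u$ vanish for $t<0$ and solve
\begin{equation}\label{cut}
u=g+\mathbf 1_\Omega\big[(\Id-A_r)u+G\,(B_ru)(\cdot-D)\big]\qquad\text{on }(0,T).
\end{equation}
The proof of Lemma \ref{wp} applies to this equation, with the same bound. The function $u$ is linear in $g$ and supported in $\Omega$. We require that
\begin{equation}\label{moments}
\int_Ju(s)\,s^i\theta(s)^j\,ds=0,\qquad 0\leq i,j\leq r,
\end{equation}
for every connected component $J\subset[0,T]$ of $\Omega$. These are $\nu\leq(r+1)^2Z_n^C$ linear conditions on $g$.

Assume (\ref{moments}), and let $t<T$ with $t\notin\Omega$. Since $\theta$ and $\tau$ map $\Omega$ into itself, $\sigma(t)\notin\Omega$ and $t-D\notin\Omega$. So $(\sigma(t),t)\cap\Omega$ consists of whole components. The kernels $k_r(t,\cdot)$ and $\tilde k_r(t,\cdot)$ are linear combinations of the functions $s^i\theta(s)^j$. Hence
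\begin{equation}\label{vanish}
A_ru(t)=B_ru(t)=0\qquad(t<T,\ t\notin\Omega).
\end{equation}
The bracket in (\ref{cut}) thus vanishes outside $\Omega$, and $A_ru-G\,(B_ru)(\cdot-D)=g$ on $(0,T)$. Lemma \ref{wp}, applied to $u-u_g$, yields
\begin{equation}\label{error}
\|u-u_g\|_{L^2(0,T)}\leq(2M)^{Cn}e^{-r}\|g\| .
\end{equation}

\textbf{Step 2: the part that avoids the damper.} By Lemma \ref{tubes}, the intervals $I_0,\dots,I_n$ are components of $\Omega$, and $t-D\notin\Omega$ when $t$ belongs to one of them. By (\ref{vanish}), we get $A_ru=g$ on $I_0$ and $A_ru=0$ on $I_1,\dots,I_n$. The feedback does not appear in these equations.

Write $u_j=u|_{I_j}$. The map $g\mapsto u_0$ is an isomorphism of $L^2(I)$, and $\|g\|\leq2\|u_0\|$. For $t\in I_j$ with $1\leq j\leq n$, conditions (\ref{moments}) give
\[
u_j(t)+\int_{I_j\cap\{s<t\}}k_r(t,s)u_j(s)\,ds=\int_{I_{j-1}\cap\{\theta(s)<t\}}k_r(t,s)u_{j-1}(s)\,ds .
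\]
On the right, $k_r(t,s)=-(t-\theta(s))(m^2/4+O(n^{-2}))$, uniformly in $r$. Inverting the Volterra operator on the left changes this kernel by $O((t-\theta(s))_+^2)$. Thus $u_j=-\cP_ju_{j-1}$, where the kernel of $\cP_j:L^2(I_{j-1})\to L^2(I_j)$ lies between $\frac{m^2}8(t-\theta(s))_+$ and $m^2(t-\theta(s))_+$. The operator $\cP=\cP_n\cdots\cP_1$ is defined on all of $L^2(I)$, and $\|\cP\|\leq1$.

\textbf{Step 3: choice of the pulse.} Divide $I$ into $2\nu$ consecutive equal intervals $J_i$. Let $e_i$ and $e_i'$ be the $L^2$-normalized indicator functions of $J_i$ and $\theta^{[n]}(J_i)$. The matrix $\langle\cP e_i,e'_{i'}\rangle$ is triangular.

To estimate its diagonal, divide $J_i$ into consecutive equal pieces $J_i^0,\dots,J_i^{2n}$. For $j\leq n$, their images under $\theta^{[j]}$ have length at least
\[
\mu=\frac{\lambda^n|I|}{2\nu(2n+1)}\geq(rZ_n)^{-C}.
\]
The entry $\langle\cP e_i,e_i'\rangle$ is an integral of a nonnegative function of $(t_0,\dots,t_n)$. Restrict it to $t_j\in\theta^{[j]}(J_i^{2j})$, where $t_j-\theta(t_{j-1})\geq\mu$. This shows that the entry is at least $(c\mu)^{2n+1}$. Taking the determinant,
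\[
(c\mu)^{(2n+1)2\nu}\leq\prod_{j\leq2\nu}\sv_j(\cP)\leq\sv_{\nu+1}(\cP)^\nu .
\]
By the min-max principle, $\cP$ has norm at least $(c\mu)^{4n+2}$ on every closed subspace of codimension at most $\nu$. So some $g\neq0$ satisfying (\ref{moments}) has $\|u_n\|\geq(rZ_n)^{-Cn}\|g\|$.

This lower bound is at least $e^{-Cr^{2/3}}\|g\|$, while the error (\ref{error}) is at most $e^{Cr^{2/3}-r}\|g\|$. Since $r\geq n_0^3$, estimate (\ref{goal}) follows for large $n_0$.
\end{proof}

\subsection{Proof of the upper bounds}

If $V=0$, then $f\equiv1$ gives extinction, so we assume $V\neq0$. We first show that a dissipative feedback can almost stop any one solution, in a time independent of that solution. We then count how many solutions have to be stopped.

\subsubsection*{Stopping one solution}

For any $u$, with $a=Au$ and $b=Bu$, define
\[
h(t)=b(t-D)+\gamma'(t)\,a(\gamma(t)).
\]
This is the part of the returning wave that is due to the potential. Equation (\ref{loop}) becomes
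\begin{equation}\label{loop2}
a(t)=G(t)\big[h(t)-\gamma'(t)a(\gamma(t))\big].
\end{equation}
If $u$ vanishes near $-\infty$, inversion of the Volterra operator $A$ gives
\begin{equation}\label{RK}
u(t)=a(t)+\int_{-\infty}^tR(t,s)a(s)\,ds,\qquad h(t)=\int_{-\infty}^tK(t,s)a(s)\,ds .
\end{equation}
Here $R$ is continuous for $s\leq t$, $K$ is locally bounded, and $K(t,s)=(BR(\cdot,s))(t-D)$ for $t-s\geq3$.

\begin{lemma}\label{facts}
There are $C_0,\omega>0$, $c_0\in(0,1)$, $\delta\in(0,\frac1{10})$ and an irrational $t_*>4$ with the following property. For every $T$, the statements below hold in setting (C), and in setting (S) for $\varepsilon$ small enough depending on $T$.
\begin{itemize}
\item[(a)] $|R(t,s)|+|K(t,s)|\leq C_0e^{-\omega(t-s)}$ for $3\leq t-s\leq T$.
\item[(b)] $K$ has constant sign and $|K|\geq c_0$ on the set $|t-s-t_*|\leq4\delta$.
\item[(c)] $|\gamma^{[j]}(t)-t+2j|\leq\delta$ and $(\gamma^{[j]})'\geq\frac12$ for $0\leq j\leq T$.
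\item[(d)] If $Au=0$ on $(t_1,\theta(t_1))$, then $\|Bu\|_{L^1(t_1,\theta(t_1))}\geq c_0\|u\|_{L^1(\sigma(t_1),t_1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $\varepsilon=0$, so that $\gamma(t)=t-2$ and all the operators are convolutions. With $\Delta(z)=1+\int_0^\ell k(r)e^{-zr}dr$, the Laplace transforms of the kernels are
\[
\hat R(z)=\frac1{\Delta(z)}-1,\qquad \hat K(z)=e^{-2z}\Big(1-\frac{\Delta(-z)}{\Delta(z)}\Big).
\]
If $\Delta(z)=0$, then $u=e^{zt}$ gives a solution $e^{zt}\varphi(x)$ with $\varphi\neq0$, $\varphi(1)=0$ and $\varphi'(x_0)=z\varphi(x_0)$. In particular $\varphi(x_0)\neq0$, and
\[
z^2\int_{x_0}^1|\varphi|^2+z|\varphi(x_0)|^2+\int_{x_0}^1(|\varphi'|^2+V|\varphi|^2)=0 .
\]
Hence $\operatorname{Re}z<0$. As $\Delta(z)\to1$ when $z\to\infty$ in $\operatorname{Re}z\geq-1$, some half-plane $\operatorname{Re}z\geq-\omega$ contains no zero. The Paley--Wiener theorem \cite[Chapter 2]{Gripenberg} states that a kernel $k_1\in L^1(0,\infty)$ with $1+\hat k_1\neq0$ on $\operatorname{Re}z\geq0$ has its resolvent in $L^1$. Thus $e^{\omega t}R\in L^1$, and $R=-k-k*R$ gives (a).

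The function $\Delta$ is entire of exponential type, is not constant, and tends to $1$ at $+\infty$. By Hadamard's theorem it has a zero $z_0$. Since $\Delta(-z_0)\neq0$, this is a pole of $\hat K$. So $K$ does not have compact support. It is continuous on $[3,\infty)$, and (b) follows.

For (d), continue $u\in L^1(\sigma(t_1),t_1)$ to $t>t_1$ by $Au=0$, and consider
\[
\mathcal Ou(t)=-\theta'(t)Bu(\theta(t))=u(t)+\theta'(t)\int_t^{\theta(t)}\tilde k(\theta(t),s)u(s)\,ds .
\]
On $L^1(\sigma(t_1),t_1)$, the operator $\mathcal O-\Id$ has a bounded kernel, so its square is compact. Thus $\mathcal O$ is invertible if it is injective. If $\mathcal Ou=0$, then $u$ is locally bounded and $b=0$ on $(t_1,t_1+\ell)$. For later times $Ab=BAu=0$, so $b=0$ for all $t>t_1$. The energy $\frac12\int_{x_0}^1(y_t^2+y_x^2+Vy^2)$ has derivative $(a^2-b^2)/4=0$, and it tends to zero by (a). Hence $u=0$, and (d) follows.

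Now let $\varepsilon\to0$ in setting (S). Then $\theta(s)-s\to\ell$ in $\mathcal C^1(\mathbb R)$. By (\ref{kernels}), the kernel $k$, extended by zero for $s<\sigma(t)$, converges uniformly on $s\leq t$. So $R$ converges uniformly on $0\leq t-s\leq T$, and $K$ on $3\leq t-s\leq T$. After an affine rescaling of $(\sigma(t_1),t_1)$, the kernel of $\mathcal O-\Id$ also converges uniformly, and uniformly in $t_1$. The four statements persist after doubling $C_0$ and halving $c_0$.
\end{proof}

The next lemma explains how a passive damper can imitate an active control. Switching rapidly between $G=1$ and $G=-1$ stores a wave at high frequency, where the potential does not affect it. The stored amplitude can be released at any later passage of the same characteristic.

\begin{lemma}\label{switch}
Let $\bar u\in L^2_{\rm loc}$, with associated functions $\bar a$ and $\bar h$, and assume $\bar a=0$ on $(\gamma(t_2),t_2)$. For $t>t_2$ put
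\[
\rho(t)=\max\big\{(\gamma^{[j]})'(t)\,|\bar h(\gamma^{[j]}(t))|:\ j\geq0,\ \gamma^{[j]}(t)>t_2\big\}.
\]
Assume that $|\bar a|\leq\rho/N$ for $t>t_2$, and that each orbit of $\gamma$ has at most $N$ points $t>t_2$ where $\bar a\neq0$. Then, for every $t_4>t_2$, there are measurable $G_\nu:(t_2,t_4)\to\{-1,1\}$ with the following property. The solutions $u_\nu$ of (\ref{loop}) on $(t_2,t_4)$, with $G=G_\nu$ and $u_\nu=\bar u$ before $t_2$, satisfy $Au_\nu\rightharpoonup\bar a$ weakly in $L^2(t_2,t_4)$.
\end{lemma}

\begin{proof}
Let $\Sigma=(t_2,\gamma^{-1}(t_2)]$. Increasing $t_4$, we may assume that $(t_2,t_4]$ consists of the points $s_i=\gamma^{[-i]}(s)$ with $s\in\Sigma$ and $0\leq i\leq n$. For $e=(e_0,\dots,e_n)\in\{-1,1\}^{n+1}$ and $0\leq j\leq i\leq n$, put
\[
w_{ij}(e)=(-1)^je_ie_{i-1}\cdots e_{i-j},\qquad h_{ij}(s)=(\gamma^{[j]})'(s_i)\,\bar h(s_{i-j}).
\]
The function $a^e(s_i)=\sum_{j\leq i}w_{ij}(e)h_{ij}(s)$, extended by zero to $(\gamma(t_2),t_2)$, solves (\ref{loop2}) with $h=\bar h$ and $G(s_i)=e_i$.

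For the uniform probability on $\{-1,1\}^{n+1}$, the $w_{ij}$ are orthonormal and have mean zero. Let $j(i)$ be the first index maximizing $|h_{ij}(s)|$. Put $c_i(s)=\bar a(s_i)/h_{i,j(i)}(s)$, with $0/0=0$. The assumptions give $\sum_i|c_i|\leq1$. Hence
\[
\pi_e(s)=2^{-n-1}\Big(1+\sum_ic_i(s)\,w_{i,j(i)}(e)\Big)
\]
is a probability vector, and orthonormality gives $\sum_e\pi_e(s)a^e(s_i)=\bar a(s_i)$.

Divide $\Sigma$ into $\nu$ equal intervals, and each such interval $J$ into pieces of lengths $\int_J\pi_e$, labelled by $e$. For $s$ in a piece labelled $e$, set $G_\nu(s_i)=e_i$ and $a_\nu^\circ(s_i)=a^e(s_i)$. The indicator function of the pieces labelled $e$ tends to $\pi_e$ weakly-$*$ in $L^\infty$. Therefore $a_\nu^\circ\rightharpoonup\bar a$ in $L^2$.

Let $u_\nu^\circ=\bar u$ before $t_2$ and $Au_\nu^\circ=a_\nu^\circ$ afterwards. Its function $h$ is $h_\nu^\circ=\bar h+\int_{t_2}^tK(a_\nu^\circ-\bar a)\,ds$, which tends to $\bar h$ strongly in $L^2$. Hence
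\[
Au_\nu^\circ-G_\nu\,(Bu_\nu^\circ)(\cdot-D)=G_\nu(\bar h-h_\nu^\circ)\longrightarrow0 .
\]
By Lemma \ref{wp}, $u_\nu-u_\nu^\circ\to0$ in $L^2(t_2,t_4)$.
\end{proof}

\begin{proposition}\label{stop}
Consider setting (C), or setting (S) with $\varepsilon$ small. There is $T_0$ such that, for every $t_0\geq0$, every real state $Y$ at time $t_0$ and every $\zeta>0$, some $F\in\mathcal C_c^\infty(t_0,t_0+T_0)$ with $|F|<1$ gives
\[
\|U(t_0+T_0,t_0)Y\|\leq\zeta .
\]
\end{proposition}

\begin{proof}
All the times chosen below lie in $(t_0,t_0+T_0)$, where $T_0$ depends only on the constants of Lemma \ref{facts} and on a bound for $k$. We use that lemma with $T=T_0$, and this fixes how small $\varepsilon$ must be. Since $t_*$ is irrational, there is $N$ such that every real number is within $\delta$ of the set $\{it_*:1\leq i<N\}+2\mathbb Z$.

Put $t_1=t_0+4$ and $t_2=t_1+D$, and take $G=0$ until $t_2$. Then $a=0$ on $(\sigma(t_1),t_2)=(\gamma(t_2),t_2)$. If $u=0$ on $(\sigma(t_1),t_1)$, then $F=0$ suffices. Otherwise we normalize $\|u\|_{L^1(\sigma(t_1),t_1)}=1$.

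We shall continue $u$ beyond $t_2$ by prescribing $a$, in such a way that Lemma \ref{switch} applies and $u$ eventually vanishes. For $t\geq t_1+3$, the values $u(t)$ and $h(t)$ do not change if $u$ is replaced by zero before $\sigma(t_1)$. For such $t$ we may thus use (\ref{RK}), with the past represented by an input supported in $[\sigma(t_1),t_1]$ of $L^1$ norm at most $C$.

\textbf{Step 1: making $\rho$ positive everywhere.} Take $a=0$ until the first pulse defined below. On $(t_2,\theta(t_1)+D)$ we have $h=b(\cdot-D)$. By Lemma \ref{facts}(d), there is $s_0\in(t_2,t_2+3)$ such that
\begin{equation}\label{reserve}
\int_{J_i}|h|\geq\mu_i,\qquad J_i=\{t>t_2:\ |t-s_i|<\delta\},
\end{equation}
holds for $i=0$, with $\mu_0=c_0\delta/3$.

Suppose that $a$ is defined up to time $s_i+3$, that it vanishes on $(s_i,s_i+3)$, and that (\ref{reserve}) holds with $\mu_i\leq1$. Let $n_i\geq2$ be an integer, and put $s_{i+1}=s_i+2n_i+t_*$. On $(s_i+3,s_{i+1}+3)$ define
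\[
a=\kappa_i\,(\gamma^{[n_i]})'\;\big(|h|\mathbf 1_{J_i}\big)\circ\gamma^{[n_i]},
\]
with $\kappa_i\in(0,1/N]$ chosen so that this pulse has integral $\mu_i/N$. The pulse satisfies $0\leq a\leq\rho/N$. By Lemma \ref{facts}(c), it is supported within $2\delta$ of $s_i+2n_i$.

Let $|t-s_{i+1}|\leq2\delta$. By Lemma \ref{facts}(b), the pulse contributes at least $c_0\mu_i/N$ to $h(t)$ in absolute value. By Lemma \ref{facts}(a), all earlier inputs together contribute at most $Ce^{-2\omega n_i}$. We fix $n_i$ so large that
\begin{equation}\label{charged}
|h(t)|\geq\frac{c_0\mu_i}{2N}\qquad\text{for }|t-s_{i+1}|\leq2\delta .
\end{equation}
Then (\ref{reserve}) holds for $i+1$, with $\mu_{i+1}=c_0\delta\mu_i/N$. We do this for $i=0,\dots,N-2$. The numbers $\mu_i$ and $n_i$ do not depend on $Y$ or $t_0$, and later inputs do not alter (\ref{charged}).

We have $s_i\equiv s_0+it_*$ modulo $2$. So for $s_{N-1}+3<t<t_0+T_0$ there are $1\leq i<N$ and $j\geq0$ with $|t-2j-s_i|\leq\delta$. Lemma \ref{facts}(c) and (\ref{charged}) then give
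\[
\rho(t)\geq c_1:=c_0\mu_{N-2}/(4N).
\]

\textbf{Step 2: cancellation.} Keep $a=0$ until a time $t_3\geq s_{N-1}+6$, and set $u=0$ after $t_3$. For $t>t_3$, the function $a=Au$ is supported in $[t_3,\theta(t_3)]$. By Lemma \ref{facts}(a), it satisfies $|a|\leq Ce^{-\omega(t_3-s_{N-1})}$. Fix $t_3-s_{N-1}$ so that this is at most $c_1/N$.

An orbit of $\gamma$ meets each of the $N-1$ pulses at most once, and it meets $(t_3,\theta(t_3))$ at most once. So the function just constructed, which we call $\bar u$, satisfies the assumptions of Lemma \ref{switch}.

\textbf{Step 3: realization by a feedback.} Apply Lemma \ref{switch} with $t_4=t_3+3$, and set $G_\nu=0$ after $t_4$. For $t>t_4$ we have
\[
u_\nu(t)=\int_{t_2}^{t_4}R(t,s)(Au_\nu-\bar a)(s)\,ds,
\]
which tends to zero in $L^2_{\rm loc}$. Choose $T_0$ so that $t_0+T_0>t_4+3$ for every $s_0\in(t_2,t_2+3)$. By (\ref{norm}), the state at time $t_0+T_0$ tends to zero as $\nu\to\infty$.

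Fix a large $\nu$, and approximate $G_\nu$ almost everywhere by functions $G\in\mathcal C_c^\infty(t_2,t_4)$ with $|G|<1$. The difference of the two solutions solves (\ref{scalar}) with source $(G-G_\nu)(Bu_\nu)(\cdot-D)$, which tends to zero in $L^2$. Lemma \ref{wp} completes the proof.
\end{proof}

\subsubsection*{Singular values for the transparent feedback}

Let $P=(-3\ell/4,\ell/4)$. For small $\varepsilon\geq0$ we have $\sigma(\ell/4)\geq-3\ell/4$; see (\ref{contract}) below. A function $u\in L^2(P)$ then has a unique continuation with $Au=0$ for $t>\ell/4$. Define $\cM u=u(\cdot+\ell)|_P$. By periodicity, $\cM^nu=u(\cdot+n\ell)|_P$.

We use Horn's inequality \cite[Chapter II]{Gohberg}, which states that compact operators on a Hilbert space satisfy $\prod_{j\leq N}\sv_j(S_1S_2)\leq\prod_{j\leq N}\sv_j(S_1)\sv_j(S_2)$. It implies
\begin{equation}\label{horn}
\sv_N(S^n)\leq\Big(\prod_{j\leq N}\sv_j(S)\Big)^{n/N}.
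\end{equation}

\begin{proposition}\label{singular}
In setting (C), $\sv_N(\cM^n)\leq(C/N)^n$ for all $n,N\geq1$. In setting (S) with $\varepsilon>0$ small, $\sv_n(\cM^{3n})\leq Ce^{-cn^2}$ for all $n\geq1$.
\end{proposition}

\begin{proof}
In setting (C) the kernel $k$ is Lipschitz on $[0,\ell]$, so $\cM$ maps $L^2(P)$ boundedly into $H^1(P)$. Hence $\sv_j(\cM)\leq C/j$, and (\ref{horn}) gives the claim. We turn to setting (S).

\textbf{Step 1: splitting the period.} Split $P$ into $P_-=(-3\ell/4,-\ell/4)$ and $P_+=(-\ell/4,\ell/4)$, with centres $c_-=-\ell/2$ and $c_+=0$. Let $\mathbb D_\pm\supset\overline{P_\pm}$ be the disc with centre $c_\pm$ and radius $\ell/\pi$. Put $\chi_+=\theta-\ell$ and $\chi_-=\chi_+^{-1}$. Both maps fix $c_-$ and $c_+$. On any fixed disc they are holomorphic for small $\varepsilon$, by the implicit function theorem, and
\[
\chi_\pm(c_\pm+z)-c_\pm=z-2\varepsilon\sin(2\pi z/\ell)+O(\varepsilon^2|z|).
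\]
For $|w|\leq2$ we have $|(\sin w)/w-1|\leq\frac12\sinh2-1<1$, so $\operatorname{Re}((\sin w)/w)\geq c$. For small $\varepsilon>0$ there is therefore $\lambda_1<1$ with
\begin{equation}\label{contract}
|\chi_\pm(z)-c_\pm|\leq\lambda_1|z-c_\pm|,\qquad z\in\mathbb D_\pm .
\end{equation}
By (\ref{kernels}), we may also assume that $k$ is holomorphic and bounded for $|t|,|s|<10$.

Let $u_\pm$ and $v_\pm$ be the restrictions of $u$ and $\cM u$ to $P_\pm$. The equation $Au=0$ on $P+\ell$ reads
\begin{equation}\label{blocks}
\begin{aligned}
v_-&=-(\Id+\cV_-)^{-1}(\cW_-u_-+\mathcal Su_+),\\
v_+&=-(\Id+\cV_+^*)^{-1}(\cW_+^*u_++\mathcal E_1u_-+\mathcal E_2v_-).
\end{aligned}
\end{equation}
Here $\mathcal E_1,\mathcal E_2:L^2(P_-)\to L^2(P_+)$ are bounded, adjoints are taken in $L^2(P_+)$, $\mathcal S\varphi(t)=\int_{P_+}k(t+\ell,s)\varphi(s)\,ds$, and
\begin{align*}
\cV_-\varphi(t)&=\int_{-3\ell/4}^tk(t,s)\varphi(s)\,ds, &
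\cW_-\varphi(t)&=\int_{\chi_-(t)}^{-\ell/4}k(t+\ell,s)\varphi(s)\,ds,\\
\cV_+\varphi(t)&=\int_t^{\ell/4}k(s,t)\varphi(s)\,ds, &
\cW_+\varphi(t)&=\int_{-\ell/4}^{\chi_+(t)}k(s+\ell,t)\varphi(s)\,ds .
\end{align*}

\textbf{Step 2: an adapted space.} Let $\cH_\pm$ be the Hardy space $H^2(\mathbb D_\pm)$, embedded densely in $L^2(P_\pm)$. Let $\cH_+'\supset L^2(P_+)$ be the dual of $\cH_+$. Call an operator \emph{geometric} if $\sv_j\leq Ce^{-cj}$. This class is stable under sums, adjoints and composition with bounded operators. By Taylor expansion, restriction from $\cH_\pm$ to $L^2(P_\pm)$ is geometric.

We integrate along segments and use the bound $|\varphi(z)|\leq C\operatorname{dist}(z,\partial\mathbb D_\pm)^{-1/2}\|\varphi\|_{\cH_\pm}$. It shows that $\cV_\pm$ maps $\cH_\pm$ into $H^\infty(\mathbb D_\pm)$. The Neumann series of this Volterra operator converges on $H^\infty$, so $\Id+\cV_\pm$ is invertible on $\cH_\pm$.

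By (\ref{contract}), $\cW_\pm\varphi$ involves only the values of $\varphi$ on a smaller concentric disc. So $\cW_\pm$ has norm at most $Ce^{-cj}$ on the functions vanishing to order $j$ at $c_\pm$, and it is geometric on $\cH_\pm$. Finally, $\mathcal S$ maps $\cH_+'$ boundedly into the bounded holomorphic functions on a disc larger than $\mathbb D_-$. Thus it is geometric from $\cH_+'$ to $\cH_-$.

It follows from (\ref{blocks}) that $\cM$ is bounded on each of the spaces
\[
X_-=\cH_-\times L^2(P_+)\ \subset\ X=\cH_-\times\cH_+'\ \subset\ X_+=L^2(P_-)\times\cH_+',
\]
and that it is geometric on $X$. By (\ref{horn}),
\begin{equation}\label{onX}
\sv_n(\cM^n:X\to X)\leq Ce^{-cn^2}.
\end{equation}

\textbf{Step 3: return to $L^2$.} Define $\cV_\pm^0$ and $\cW_\pm^0$ by replacing the fixed limit of integration by $c_\pm$, and set
\[
\cL_-=-(\Id+\cV_-^0)^{-1}\cW_-^0,\qquad \cL_+=-\cW_+^0(\Id+\cV_+^0)^{-1}.
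\]
By (\ref{contract}),
\[
|\cL_\pm\varphi(t)|\leq C\int_{|s-c_\pm|\leq\lambda_1|t-c_\pm|}|\varphi(s)|\,ds,\qquad t\in P_\pm .
\]
Induction gives $|\cL_\pm^{n+1}\varphi(t)|\leq C^{n+1}\lambda_1^{n(n+1)/2}|t-c_\pm|^n\|\varphi\|_{L^2}$. So $\|\cL_\pm^n\|\leq Ce^{-cn^2}$ on $L^2$.

The differences $\cV_\pm-\cV_\pm^0$ and $\cW_\pm-\cW_\pm^0$ have fixed limits of integration, so they map $L^2(P_\pm)$ boundedly into $\cH_\pm$. By the resolvent identity, the same is true of
\[
(\Id+\cV_-)^{-1}\cW_-+\cL_-\qquad\text{and}\qquad\cW_+(\Id+\cV_+)^{-1}+\cL_+ .
\]
Extend $\cL_\pm$ by zero on $L^2(P_\mp)$. Then (\ref{blocks}) shows that $\cM-\cL_-:L^2(P)\to X_-$ and $\cM-\cL_+^*:X_+\to L^2(P)$ are bounded. Hence the operators
\begin{align*}
\cM^n-\cL_-^n&=\sum_{i<n}\cM^i(\cM-\cL_-)\cL_-^{n-1-i}:\ L^2(P)\to X_-,\\
\cM^n-(\cL_+^*)^n&=\sum_{i<n}(\cL_+^*)^{n-1-i}(\cM-\cL_+^*)\cM^i:\ X_+\to L^2(P)
\end{align*}
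have norm at most $C^n$. On $L^2(P)$, the operator $\cM^{3n}$ differs from
\[
\big(\cM^n-(\cL_+^*)^n\big)\,\cM^n\,\big(\cM^n-\cL_-^n\big)
\]
by at most $Ce^{-cn^2}$ in norm. The middle factor may be regarded as acting on $X$, so (\ref{onX}) completes the proof.
\end{proof}

\subsubsection*{Construction of the feedback}

\begin{proof}[Proof of Theorems \ref{thm1}(i) and \ref{thm2}(i)]
Fix $t_0\geq0$ and integers $n,N\geq1$. Take $F=0$ from $t_0$ to $t_0'=t_0+n\ell+10$. Some translate $P+j\ell$, $j\in\mathbb Z$, lies in $[t_0+1,t_0+5]$. By (\ref{norm}) and Lemma \ref{wp}, $U(t_0',t_0)=S_2\cM^nS_1$ with $\|S_1\|,\|S_2\|\leq C$. Thus $U(t_0',t_0)$ is within $C\sv_N(\cM^n)$ of an operator whose range is spanned by $N$ real states $Y_1,\dots,Y_N$.

Apply Proposition \ref{stop} on $N$ consecutive intervals of length $T_0$. On the $i$-th interval we apply it to the state into which $Y_i$ has evolved by then. By (\ref{growth}), each interval increases norms by at most a fixed factor. So the images of all the $Y_i$ at time $t_0''=t_0'+NT_0$ can be made as small as we wish. For every $\zeta>0$ we obtain $F\in\mathcal C_c^\infty(t_0,t_0'')$, with $|F|<1$, such that
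\begin{equation}\label{block}
\|U(t_0'',t_0)\|\leq C^N\sv_N(\cM^n)+\zeta,\qquad t_0''-t_0=n\ell+10+NT_0 .
\end{equation}
We take $F=0$ until $T_1=10$ and then use successive blocks $[T_j,T_{j+1}]$ of this kind. The resulting feedback $f=(1-F)/(1+F)$ is smooth and positive.

In setting (C), use in the $j$-th block $n=\lceil T_j/\log T_j\rceil$ and $N=\lceil T_j/\log^2T_j\rceil$. Then $T_{j+1}-T_j=(1+o(1))n\ell=o(T_j)$. Proposition \ref{singular} and (\ref{block}), with $\zeta$ small, give
\[
\log\|U(T_{j+1},T_j)\|\leq-\Big(\frac1\ell-o(1)\Big)(T_{j+1}-T_j)\log T_j .
\]
Summing over the blocks proves Theorem \ref{thm1}(i) at the times $T_j$. By (\ref{growth}), an incomplete block costs only a factor $e^{o(t)}$.

In setting (S) with $\varepsilon>0$ small, use in the $j$-th block $N=2^j$ and $n=3N$. Then $T_j\leq C2^j$ and $\|U(T_{j+1},T_j)\|\leq Ce^{-c4^j}$. For $t\in[T_{j+1},T_{j+2}]$, estimate (\ref{growth}) on the remaining intervals gives $\|U(t,0)\|\leq Ce^{Ct-c4^j}$. Since $t\leq C2^j$, this proves Theorem \ref{thm2}(i).
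\end{proof}

\section{Further remarks and open questions}\label{further}

We end with some comments on the scope of the results.

\begin{itemize}
\item The time dependence of $f$ is needed in Theorem \ref{thm1}(i). For constant $F$, the function $u=e^{zt}$ solves (\ref{loop}) when $\Delta(z)-Fe^{-2z}\Delta(-z)=0$. The left side is entire of exponential type and tends to $1$ at $+\infty$. On the imaginary axis it equals $1-Fe^{-2z}+o(1)$, so it is constant only if $F=0$ and $V=0$. For $V\neq0$ it therefore has a zero, and the decay is at most exponential.

\item The lower bounds concern the operator norm. By the uniform boundedness principle, for each feedback there is also a single solution that obeys the same bound, with a larger $C$, along a sequence of times tending to infinity.

\item Our feedbacks depend on $V$ and oscillate rapidly, and we have no estimate for their derivatives. We do not know the best rate under a bound on $f'$. We have also not determined the sharp constants in front of $t\log t$ and $t^2$.

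\item The lower bounds use a reflected characteristic that is isolated from all those visiting the damper. The argument does not cover a rational $x_0$ in the cylinder, or the Klein--Gordon potential on the whole interval. Theorem \ref{thm1}(i) applies in these cases, but we do not know whether its order is optimal there. Nor do we know whether some other small motion of the ends allows a decay faster than $e^{-Ct^2}$ for every $C$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ammari} K. Ammari, A. Bchatnia, K. El Mufti, Stabilization of the wave equation with moving boundary, \emph{Eur. J. Control} 39 (2018).

\bibitem{Chitour} Y. Chitour, S. Marx, G. Mazanti, One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 84.

\bibitem{Cooper} J. Cooper, Asymptotic behavior for the vibrating string with a moving boundary, \emph{J. Math. Anal. Appl.} 174 (1993).

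\bibitem{Coron} J.-M. Coron, L. Hu, G. Olive, P. Shang, Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space, arXiv:2004.12594.

\bibitem{Cox} S. Cox, E. Zuazua, The rate at which energy decays in a string damped at one end, \emph{Indiana Univ. Math. J.} 44 (1995).

\bibitem{Ghisi} M. Ghisi, M. Gobbino, A. Haraux, The remarkable effectiveness of time-dependent damping terms for second order evolution equations, arXiv:1506.06915.

\bibitem{Gohberg} I. C. Gohberg, M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, American Mathematical Society, 1969.

\bibitem{Gripenberg} G. Gripenberg, S.-O. Londen, O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Gugat} M. Gugat, Optimal boundary feedback stabilization of a string with moving boundary, \emph{IMA J. Math. Control Inform.} 25 (2008).

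\bibitem{Mokhtari} Y. Mokhtari, On boundary controllability and stabilizability of the 1D wave equation in non-cylindrical domains, arXiv:2003.02747.

\bibitem{Muller} D. M\"uller, A. Otto, G. Radons, From dynamical systems with time-varying delay to circle maps and Koopmanism, arXiv:1701.05136.

\bibitem{Ruelle} D. Ruelle, Zeta-functions for expanding maps and Anosov flows, \emph{Invent. Math.} 34 (1976).

\bibitem{Rugh} H. H. Rugh, The correlation spectrum for hyperbolic analytic maps, \emph{Nonlinearity} 5 (1992).

\bibitem{Smyshlyaev} A. Smyshlyaev, E. Cerpa, M. Krstic, Boundary stabilization of a 1-D wave equation with in-domain antidamping, \emph{SIAM J. Control Optim.} 48 (2010).

\bibitem{Warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\end{thebibliography}

\end{document}
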